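# Complete Sets of Safe Reduction Rules for Treewidth Need Rules of Superpolynomial Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Before a probabilistic network is triangulated, its moralised graph can be simplified by safe reduction rules. Six small rules suffice to reduce all graphs of treewidth at most three, and finite sets of rules are known to exist for every fixed treewidth. We show that these sets cannot consist of small rules. For every large $k$, there is a non-empty graph of treewidth at most $k$ on which every safe replacement of a subgraph by one with fewer vertices, or with equally many vertices and fewer edges, must involve $2^{\Omega(k^{1/4})}$ vertices. The bound uses no complexity assumption. It holds for arbitrary replacements, also for those that neither eliminate vertices nor yield a minor.

## 1 Introduction

The cost of junction-tree propagation in a probabilistic network depends on the clique sizes in a triangulation of the network's moralised graph. Minimising the largest clique amounts to computing the graph's *treewidth*, which is NP-hard [1]. Bodlaender, Koster, van den Eijkhof and van der Gaag [2] showed that *pre-processing* often does much of the work. Their *safe* rules replace a small part of the graph by a smaller part, without loss of optimality. Six of these rules, due to Arnborg and Proskurowski [3], form a *complete* set for treewidth three: one of them applies to every non-empty graph of treewidth at most three. Completeness is what allows the method of [2] to raise its lower bound on the treewidth when no rule applies. As a source of further rules, the authors suggest Sanders' rules for treewidth four [4].

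In this paper, we ask how far this approach can be carried. In principle it has no limit, as finite complete sets exist for every treewidth $k$ [5, 6]. The rules of [2], however, inspect only $O(k)$ vertices of a graph of treewidth $k$. One may hope that sufficiently many rules of linear or polynomial size form a complete set. We prove that they do not. Every complete set contains a rule that inspects $2^{\Omega(k^{1/4})}$ vertices. Here a rule counts as progress if it lowers the number of vertices, or keeps that number and lowers the number of edges.

The closest earlier result is by Lagergren [7], who showed that finitely many rules that work by eliminating vertices do not suffice for treewidth four. We know of no earlier superpolynomial lower bound for unrestricted replacements. Treewidth has no polynomial kernel unless NP $\subseteq$ coNP/poly [8, 9], but this does not bound the size of rules, since a small safe rule need not be easy to find or to verify.

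Jansen and Wulms [10] proved, by counting equivalence classes, that for independent set and dominating set some subgraphs with a small boundary have no small replacement. We use their counting idea, but it does not suffice. A subgraph that cannot be reduced while its boundary is fixed may still be taken apart by small rules that start at the boundary. Our main construction prevents this. We take eight copies of such a subgraph, and let the interior of each copy protect part of the boundary of two others.

Section 2 introduces our terminology and states the theorem. Section 3 identifies two quantities that all safe rules preserve. Section 4 shows that the first of them takes doubly exponentially many forms, and Section 5 studies the smallest graphs that realise these forms. In Section 6, we assemble the irreducible graph. Section 7 lists some open questions.

## 2 Definitions

Graphs are finite, simple and undirected. We write $\tau(G)$ for the treewidth of $G$, and $G+K_X$ for $G$ with the vertex set $X$ turned into a clique. The set of vertices outside $Q$ that have a neighbour in $Q$ is denoted $N(Q)$. We use the standard description of treewidth by tree decompositions. Recall that vertices that pairwise share a bag all lie in a single bag, and that taking a minor does not increase treewidth.

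A *separation* of $G=(V,E)$ is a pair $(P,\bar P)$ with $P\cup\bar P=V$ and no edge between $P-\bar P$ and $\bar P-P$. Its *order* is $|P\cap \bar P|$. It *separates $T$ from $U$* if $T\subseteq P$ and $U\subseteq\bar P$. By Menger's theorem, the least order of such a separation equals the maximum number $\kappa_G(T,U)$ of vertex-disjoint paths from $T$ to $U$. Two separations $(P_1,\bar P_1)$ and $(P_2,\bar P_2)$ can be *uncrossed* into
$$(P_1\cap P_2,\ \bar P_1\cup\bar P_2)\quad\text{and}\quad(P_1\cup P_2,\ \bar P_1\cap\bar P_2).$$
Uncrossing preserves the sum of the two orders.

A *rule* is a pair $(L,R)$ of graphs with a common set of *terminals*. Its *size* is the number of vertices of $L$, terminals included. Let $C$ be any graph that shares exactly the terminals with $L$ and with $R$. The rule *turns* $G=C\cup L$ *into* $G'=C\cup R$, where graphs are taken up to isomorphism. The vertices of $C$ are said to be *retained*. A vertex that is not retained has all its neighbours in $L$.

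The rule is *$k$-safe* if, for every $C$, we have $\tau(G)\le k$ if and only if $\tau(G')\le k$. In [2], safeness means that $\max(\tau(G),low)=\max(\tau(G'),low')$, where $low$ and $low'$ are lower bounds on the treewidth of the input. If that treewidth is at most $k$, the rules applied are therefore $k$-safe.

A graph is *smaller* than another if it has fewer vertices, or equally many vertices and fewer edges. A set of $k$-safe rules is *complete* if every non-empty graph of treewidth at most $k$ is turned into a smaller graph by one of its rules.

**Theorem** *There is a constant $\gamma>0$ such that, for every sufficiently large $k$, some non-empty graph of treewidth at most $k$ is not turned into a smaller graph by any $k$-safe rule of size at most $2^{\gamma k^{1/4}}$. Hence, every complete set of $k$-safe rules contains a rule of size greater than $2^{\gamma k^{1/4}}$.*

Our main tool is a path-shaped variant of the torso tree decompositions of Korhonen and Lokshtanov [11]. Let $A$ and $B$ be vertex sets of a graph $J$. An *$(A,B)$-sweep* is a tree decomposition of $J$ together with a path in its tree, called the *spine*, whose first bag contains $A$ and whose last bag contains $B$. The sweep's *cost* is the size of the largest spine bag; the other bags may be arbitrarily large. We denote the minimum cost by $\mathrm{sw}(J;A,B)$. It is at most $|A\cup B|$. A vertex that lies in a spine bag is a *spine vertex*. The following properties are immediate.

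- **(S1)** Every spine bag meets every path from $A$ to $B$.
- **(S2)** The spine bags form a path decomposition of the subgraph induced by the spine vertices. For every component $D$ of the rest of the graph, $N(D)$ lies in a spine bag.
- **(S3)** $\mathrm{sw}(J;A\cup S,B\cup S)=|S|+\mathrm{sw}(J-S;A-S,B-S)$.
- **(S4)** Let $D$ be disjoint from $A\cup B$. Deleting $D$ does not increase the cost of a sweep. Conversely, a sweep of $J-D$ that has $N(D)$ in some bag extends to $J$, with the same spine, by attaching the bag $D\cup N(D)$.

## 3 What safe rules preserve

We first show that the cost of sweeping a graph can be measured by treewidth. The next lemma is a version of the pulling lemma of [11], which builds upon [12].

**Lemma 1** *Let $(P,\bar P)$ be a separation of $J$ with $A\cup B\subseteq P$, and let $\Sigma=P\cap\bar P$. Consider an $(A,B)$-sweep with set of spine vertices $U$. Suppose that $J[\bar P]$ contains $|\Sigma|$ disjoint paths from $\Sigma$ to some bag $Y$. Then, $J[P]+K_\Sigma$ and $J$ have $(A,B)$-sweeps of no higher cost whose spine vertices lie in $(U-\bar P)\cup\Sigma$.*

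**Proof.** In every bag, replace each vertex of a path by that path's end in $\Sigma$, and delete the other vertices of $\bar P$. This yields a sweep of $J[P]$ in which the modified bag $Y$ contains $\Sigma$. It extends to $J$ by (S4). □

In the next lemma, two cliques force a spine, as in [1]. The choice of a sweep with few spine vertices follows [11].

**Lemma 2** *Let $\tau(J+K_{A\cup B})\le k$ and $0\le c\le k+1$. Let $J_c$ be obtained from $J$ by adding a set $\Omega$ of $k+1-c$ new vertices and turning $A\cup\Omega$ and $B\cup\Omega$ into cliques. Then, $\tau(J_c)\le k$ if and only if $\mathrm{sw}(J;A,B)\le c$.*

**Proof.** Given a decomposition of $J_c$ of width at most $k$, take for the spine the path from a bag containing $A\cup\Omega$ to a bag containing $B\cup\Omega$. All its bags contain $\Omega$, so deleting $\Omega$ leaves a sweep of cost at most $c$.

Conversely, take a sweep of cost at most $c$ with as few spine vertices as possible. Let $D$ be a component of the non-spine vertices. Suppose that $\kappa_J(A\cup B,N(D))<|N(D)|$. By (S2) and Menger's theorem, Lemma 1 applies to a separation of least order that separates $A\cup B$ from $N(D)$. It yields a sweep with fewer spine vertices, a contradiction.

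So there are $|N(D)|$ disjoint paths from $A\cup B$ to $N(D)$. Each meets $N(D)$ only in its last vertex, and hence avoids $D$. Contracting these paths shows that $J[D\cup N(D)]+K_{N(D)}$ is a minor of $J+K_{A\cup B}$. This graph thus has a decomposition of width at most $k$, which can be attached to a spine bag containing $N(D)$. We replace the non-spine bags by these decompositions, one for each $D$, and add $\Omega$ to all spine bags. The result is a decomposition of $J_c$ of width at most $k$. □

It follows that safe rules preserve sweeping costs, and also small connectivities.

**Lemma 3** *Let a $k$-safe rule turn $G$ into $G'$, and let $A,B,S,T,U$ be sets of retained vertices, with $S$ disjoint from $T\cup U$. Then,*

- *(a) if $\tau(G+K_{A\cup B})\le k$, then $\mathrm{sw}(G;A,B)=\mathrm{sw}(G';A,B)$;*
- *(b) if $\tau(G)+|S|+4p\le k$, then $\kappa_{G-S}(T,U)\ge p$ if and only if $\kappa_{G'-S}(T,U)\ge p$.*

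**Proof.** (a) The same rule turns $G+K_{A\cup B}$ into $G'+K_{A\cup B}$, so Lemma 2 applies to both $G$ and $G'$. The rule also turns $G_c$ into $G'_c$ for every $c$. As both costs are at most $|A\cup B|\le k+1$, they are equal.

(b) It suffices to treat sets with $|T|=|U|=p$. For a graph $J$, let $J^+$ be its disjoint union with a clique $K_1\cup K_2$ on $2p$ vertices, where $|K_1|=|K_2|=p$. We claim that
$$\mathrm{sw}(J^+;T\cup K_1,U\cup K_2)=2p+\kappa_J(T,U).$$
By (S2), some spine bag contains the clique, and by (S1) this bag has at least $\kappa_J(T,U)$ further vertices. For the other inequality, let $(P,\bar P)$ be a separation of $J$ of least order separating $T$ from $U$, and let $\Sigma=P\cap\bar P$. Take the spine bags $K_1\cup T\cup\Sigma$, $K_1\cup K_2\cup\Sigma$ and $K_2\cup U\cup\Sigma$, and attach $P$ to the first and $\bar P$ to the last.

Now apply (a) to $G^+$ and $G'^+$ with $A=T\cup K_1\cup S$ and $B=U\cup K_2\cup S$. The statement follows from (S3) and the claim. □

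## 4 Gadgets and their profiles

Fix disjoint sets $A$ and $B$, and write $X=A\cup B$ and $r=|X|$. A *gadget* is any graph $H$ whose vertex set contains $X$. Its *profile* is the function
$$S\mapsto \mathrm{sw}(H-S;A-S,B-S),\qquad S\subseteq X.$$
In this section, we construct gadgets with $2^{2^d}$ different profiles, for $r=O(d^4)$. We do so by way of a scheduling problem.

An instance of this problem has an integer $\Lambda$ and a number of *tracks*. A track is a sequence of at least two *events*, and has a *capacity* in $\{0,\dots,\Lambda\}$. The instance also has a multiset of *ties*. A tie joins two distinct events, or joins an event to one of two symbols $\alpha$ and $\omega$. A *schedule* is a linear ordering of all events that respects each track, preceded by $\alpha$ and followed by $\omega$. A tie *covers* its ends and all events between them. A schedule is *feasible* if the number of ties covering each event is at most the capacity of its track.

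From an instance we build a gadget. Suppose that track $j$ has events $e_1,\dots,e_n$, and let $h_j$ be $2\Lambda+1$ minus its capacity; note that $h_j\ge\Lambda+1$. The track contributes disjoint *classes* $W_1,\dots,W_{n+2}$ of $h_j$ vertices each. Every tie contributes one vertex. For each event $e_i$, we form a clique from $W_i\cup W_{i+1}\cup W_{i+2}$ and the ties that end at $e_i$. There are no other edges. The set $A$ consists of the first two classes of every track and the ties at $\alpha$. The set $B$ consists of the last two classes of every track and the ties at $\omega$. Let $w=\sum_j 2h_j$.

**Lemma 4** *An instance has a feasible schedule if and only if its gadget has an $(A,B)$-sweep of cost at most $w+2\Lambda+1$.*

**Proof.** Given a feasible schedule, we create one bag for each event $e$. It contains the three classes of $e$ and the ties covering $e$. For every other track, of which $i$ events precede $e$, it contains that track's classes $W_{i+1}$ and $W_{i+2}$. In the order of the schedule, these bags form a path decomposition that starts with $A$ and ends with $B$. If $e$ is on track $j$, the size of its bag is $w+h_j$ plus the number of ties covering $e$, which is at most $w+2\Lambda+1$.

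Now take a sweep of cost at most $w+2\Lambda+1$. The odd and the even classes of track $j$ together carry $2h_j$ disjoint paths from $A$ to $B$. By (S1), every spine bag contains at least $2h_j$ vertices from the classes of each track $j$. As $h_j\ge\Lambda+1$, we find that

(∗) no spine bag contains four classes of one track, or three classes of each of two tracks.

Suppose that $D$ is a component of the non-spine vertices. If $D$ meets a class of some track, then $N(D)$ contains the two classes before the first such class and the two classes after the last one. Otherwise, $D$ contains a tie between two events, and $N(D)$ contains the classes of both. Either case contradicts (S2) and (∗). So the spine is a path decomposition of the whole gadget.

For each event, choose a spine bag containing its clique. By (∗), these bags are distinct, so they order the events. Let $Y$ be the bag of $e_i$, with $i\ge2$. By (∗), each of $W_1,\dots,W_{i-1}$ has a vertex outside $Y$. These vertices form a path from $A$ to $W_{i-1}$ that avoids $Y$, so the bag of $e_{i-1}$ precedes $Y$. The ordering is therefore a schedule. The bag of an event on track $j$ contains at least $w+h_j$ class vertices, as well as every tie covering the event. Hence, the schedule is feasible. □

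**Lemma 5** *For every $d\ge2$, there are sets $A$ and $B$ with $r=O(d^4)$ for which at least $2^{2^d}$ different profiles occur.*

**Proof.** Let $M\subseteq\{0,1\}^d$. We encode $M$ first in a formula and then in a scheduling instance.

*The formula.* Take the complete binary tree of depth $d$, and identify its leaves with $\{0,1\}^d$. Each node $u$ has variables $y_{u,1},\dots,y_{u,d}$. A non-root node $u$ has $2d$ clauses of two literals each, stating that its variables equal those of its parent. A leaf $u\in M$ has one more clause, of $d$ literals, stating that $(y_{u,1},\dots,y_{u,d})\ne u$. An assignment $x$ to the root variables extends to a satisfying assignment if and only if $x\notin M$.

Each root variable occurs in four clauses. Any other variable $y$ occurs in $n_y$ clauses, with $2\le n_y\le6$. The *level* of a non-root variable $y_{u,i}$ is $(\mathrm{depth}(u)-1)d+i$. The level of a clause of $u$ is $\mathrm{depth}(u)\cdot d$. We set
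$$\nu_j=4d+7j,\qquad \Lambda=\nu_{d^2}+2d.$$

*The tracks.* The sequence of a non-root node $u$ consists of the following, in this order:

1. an *opening pair* of events for each of $y_{u,1},\dots,y_{u,d}$;
2. four events $\varphi_1,\dots,\varphi_4$ for each clause $\varphi$ of $u$;
3. the sequences of the children of $u$, if any;
4. a *closing pair* of events for each of $y_{u,d},\dots,y_{u,1}$.

The *main track* has capacity $\Lambda$ and consists of the sequences of the root's two children. The *scope* of a non-root variable runs from its opening pair through its closing pair, and includes all clauses in which the variable occurs. Scopes of the same level are disjoint, and a scope of level $j$ lies within exactly one scope of each of the levels $1,\dots,j-1$.

For each level $j$, we add two tracks of capacity $\nu_j-1$. One has an event $[y]$, and the other an event $[\neg y]$, for each variable $y$ of level $j$, in the order of the scopes.

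*The ties.* A variable $y$ of level j gets $7-n_y$ ties between the first and the last event of its scope. It also gets $\Lambda-\nu_j$ ties within its opening pair, and equally many within its closing pair.

A clause $\varphi$ of level $j$ gets $\Lambda-\nu_j-2(|\varphi|-1)$ ties between $\varphi_2$ and $\varphi_3$. For each of its literals $\ell$, it also gets a *chain* of three ties:
$$\{[\ell],\varphi_1\},\qquad\{\varphi_1,\varphi_4\},\qquad\{\varphi_4,[\neg\ell]\}.$$
If $\ell$ belongs to a root variable, the first and last of these are replaced by four ties, joining each of $\varphi_1,\varphi_4$ to each of $\alpha,\omega$.

Given an assignment $x$ to the root variables, we delete two ties from each such group of four. We do this so that a chain remains, in which $[\ell]$ is read as $\alpha$ for true root literals and as $\omega$ for false ones. Let $S_x$ be the set of deleted ties. We claim that the remaining instance is feasible if and only if $x\notin M$.

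*Chains.* Call a non-root variable *settled* in a schedule if one of its two literal events precedes its scope and the other follows it. The literal whose event comes first is taken to be true. Root variables always count as settled. Consider the chain of a literal $\ell\in\varphi$ of a settled variable. It covers exactly the events from one literal event to the other, and covers each of them once, with two exceptions:

- if $\ell$ is true, it covers $\varphi_1$ and $\varphi_4$ twice;
- if $\ell$ is false, it covers all events from $\varphi_1$ through $\varphi_4$ three times.

In particular, the root variables contribute at least $4d$ ties at every event, and any other settled variable contributes at least 7 throughout its scope.

*A feasible schedule gives $x\notin M$.* We show by induction on the level that all variables are settled. Let $y$ have level $j$. The root variables and the variables with enclosing scopes contribute at least $\nu_{j-1}$ ties throughout the scope of $y$. A literal event of $y$ inside this scope would be covered at least $\nu_{j-1}+n_y+(7-n_y)=\nu_j$ times, which exceeds its capacity. If both literal events preceded the scope, the scope's first event would be covered at least
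$$\nu_{j-1}+2n_y+(7-n_y)+(\Lambda-\nu_j)>\Lambda$$
times. By symmetry, they do not both follow the scope. So $y$ is settled.

If a clause $\varphi$ has $f$ false literals, then $\varphi_2$ is covered at least $\Lambda+2f-2(|\varphi|-1)$ times. Hence $f<|\varphi|$, and all clauses are satisfied.

*If $x\notin M$, there is a feasible schedule.* Extend $x$ to a satisfying assignment. For each non-root variable, place the event of its true literal directly before its scope, and the other event directly after it. At level $j$, a literal event is then covered $\nu_{j-1}+n_y\le\nu_j-1$ times, and an event of an opening or closing pair $\Lambda$ times. The events $\varphi_1,\varphi_4$ are covered at most $\nu_j+2|\varphi|\le\Lambda$ times. The events $\varphi_2,\varphi_3$ are covered at most $\Lambda$ times, because $\varphi$ is satisfied. This proves the claim.

The capacities, the $16d$ ties at $\alpha$ and $\omega$, and the sets $S_x$ do not depend on $M$. We may therefore use the same $A$ and $B$ for all $M$. There are $2d^2+1$ tracks and $\Lambda=O(d^2)$, so $r=2w+16d=O(d^4)$. Deleting ties from an instance amounts to deleting their vertices from its gadget. By Lemma 4, the value of the profile at $S_x$ thus tells whether $x\in M$. Different sets $M$ give different profiles. □

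## 5 Minimal gadgets

A gadget is *minimal* if no smaller gadget has the same profile. Up to isomorphisms fixing $X$, at most $2^{n^2}$ gadgets have at most $n$ vertices. By Lemma 5, some minimal gadget therefore has at least $2^{d/2}$ vertices. Such a gadget need not resemble those of Section 4, so we derive the properties that we need from minimality alone. We assume throughout that $r\ge2$.

**Lemma 6** *Let $H$ be a minimal gadget. Then,*

- *(a) $\tau(H)\le4r$;*
- *(b) for every vertex set $Y\supseteq X$, the graph $H-Y$ has at most $(r+1)|Y|^2$ components.*

**Proof.** By (S3), the profile is determined by the costs of optimal $(A\cup S,B\cup S)$-sweeps with $S\subseteq X$. These costs are at most $r$. By merging bags, we may assume that each spine node has exactly one neighbour off the spine, and that this neighbour is a leaf whose bag includes the spine bag. Adjacent bags then share at most $r$ vertices.

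(a) Suppose first that for every set $W$ of $3r+1$ vertices, there is a separation $(P,\bar P)$ of order at most $r$ with $|W\cap P|>r$ and $|W\cap\bar P|>r$. The recursion of Robertson and Seymour [13] then gives $\tau(H)\le4r$, as follows. We decompose $H[U]$ so that a prescribed set of at most $3r$ vertices lies in one bag. If $|U|\le 4r+1$, one bag suffices. Otherwise, extend the prescribed set to a set $W\subseteq U$ of size $3r+1$, take its separation, and create the bag $W\cup(U\cap P\cap\bar P)$. This bag meets each of the proper subsets $U\cap P$ and $U\cap\bar P$ in at most $3r$ vertices, so we can recurse on both.

Now assume that $\tau(H)>4r$. Then there is a set $W$ of $3r+1$ vertices such that every separation of order at most $r$ has a *light* side, that is, a side with at most $r$ vertices of $W$. Choose a separation $(P,\bar P)$ of least order with $X\subseteq P$ and $P$ light, and let $\Sigma=P\cap\bar P$. As $(X,V(H))$ is a candidate, $|\Sigma|\le r$.

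Take an optimal sweep of the above form, and direct each edge of its tree away from the light side. A spine node cannot be a sink, since at most three light sides would then cover $W$. So some leaf is a sink, and its bag $Y$ misses at most $r$ vertices of $W$. The set $W'=(W\cap Y)-P$ thus has more than $r$ vertices.

There are $|\Sigma|$ disjoint paths from $\Sigma$ to $W'$ in $H[\bar P]$. Otherwise, Menger's theorem would give a separation of $H$ of order less than $|\Sigma|$ that separates $P$ from $W'$. Its first side would be light, contrary to our choice. By Lemma 1 and (S4), the gadget $H[P]+K_\Sigma$ has the same profile as $H$. It has fewer vertices, a contradiction.

(b) For each pair of vertices of $Y$, mark $r+1$ components of $H-Y$ adjacent to both, or all such components if there are fewer. Suppose that a component $D$ remains unmarked. Any two vertices of $N(D)$ are then joined by $r+1$ internally disjoint paths in $H-D$. They must share a bag in every sweep of $H-D$ of the above form, so $N(D)$ lies in one bag. By (S4), $H-D$ has the same profile as $H$, a contradiction. □

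We next look for places in a minimal gadget where an added edge cannot be undone locally. Let $s$ be an integer, and take neighbourhoods in $H-X$. An *anchor* is a pair $(Q,t)$, with $t\in Q\subseteq V(H)-X$ and $|N(Q)|\le10r$, such that
$$|N(Q-S)|>|N(Q)|\quad\text{whenever } t\in S\subseteq Q \text{ and } |S|\le2s.$$

**Lemma 7** *Let $s\ge10r$, and let $H$ be a minimal gadget such that $H-X$ has at least $s^9$ vertices. Then, there are $s$ anchors whose sets $Q$ are pairwise disjoint.*

**Proof.** By Lemma 6(a), $H-X$ has a tree decomposition of width at most $4r$. By duplicating bags, we may assume that its tree is rooted and binary, and that each vertex is assigned to a node of its own whose bag contains it. Repeatedly cut off a lowest subtree with at least $2s^7$ assigned vertices, and merge the remainder with an adjacent part. Each part has between $2s^7$ and $6s^7$ assigned vertices, so there are at least $s^2/6\ge2s$ parts.

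At least half of the parts are adjacent to at most two others. For such a part, let $Q$ consist of its assigned vertices that occur in no bag outside the part. Then $|N(Q)|\le8r+2\le10r$ and $|Q|\ge s^7$. It suffices to find an anchor within each such set.

As long as removing at most $6s^3$ vertices from $Q$ decreases $|N(Q)|$, we do so. This happens at most $s$ times. Afterwards, $|Q|\ge s^7-6s^4$, and $\beta=|N(Q)|$ is at most $10r\le s$. Call $S\subseteq Q$ *tight* if $|S|\le2s$ and $|N(Q-S)|=\beta$. If some $t\in Q$ lies in no tight set, then $(Q,t)$ is an anchor. So suppose that the tight sets cover $Q$. Let $\Phi$ be the union of the sets $N(Q-S)$ over all tight $S$, including $S=\emptyset$.

We claim that $|\Phi|<3s^2$. Otherwise, choose $3s^2$ vertices of $\Phi$ and a witnessing tight set for each. The union $S^*$ of these sets has at most $6s^3$ vertices.

The subgraph induced by $N(Q)\cup S^*$ contains $\beta$ disjoint paths from $N(Q)$ to $N(Q-S^*)$. Indeed, if a separation $(P,\bar P)$ of this subgraph separates these two sets, then $N(Q-P)\subseteq P\cap\bar P$. As $Q\cap P\subseteq S^*$, the separation has order at least $\beta$. Each of the paths lies in $Q$, except for its first vertex.

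For a tight $S\subseteq S^*$, consider on each path the first vertex that has a neighbour in $Q-S$. This vertex and all earlier ones lie outside $Q-S$. It therefore belongs to $N(Q-S)$ and is among the path's first $2s+1$ vertices. The $\beta$ vertices so found exhaust $N(Q-S)$. All chosen vertices thus lie in a set of size at most $s(2s+1)<3s^2$. This contradiction proves the claim.

Now let $t\in Q-\Phi$ lie in the tight set $S$. The component of $H-(X\cup\Phi)$ containing $t$ avoids both $N(Q)$ and $N(Q-S)$, so it lies in $S$. The number of components of $H-(X\cup\Phi)$ is therefore at least
$$(s^7-6s^4-3s^2)/(2s)\ge s^6/4.$$
By Lemma 6(b), it is at most $(r+1)(4s^2)^2\le4s^5$. As $s\ge20$, this is a contradiction. □

## 6 An irreducible graph

Let $H$ and $s$ be as in Lemma 7, with anchors $(Q_1,t_1),\dots,(Q_s,t_s)$.

**Construction of $G$**

1. Take eight disjoint copies $H_0,\dots,H_7$ of $H$, with indices modulo 8. Let $A_i$, $B_i$ and $X_i$ be the copies of $A$, $B$ and $X$ in $H_i$.
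2. Join every vertex of $A_i$ to the vertices $t_1,\dots,t_s$ of $H_{i+1}$.
3. Join every vertex of $B_i$ to the vertices $t_1,\dots,t_s$ of $H_{i+3}$.

Let $Z=X_0\cup\dots\cup X_7$. By Lemma 6(a),
$$\tau(G)\le\tau(G+K_Z)\le4r+|Z|=12r.$$
The graph $G$ has $8|V(H)|$ vertices and $8|E(H)|+8rs$ edges.

We label $A_i$ with the pair $\{i,i+1\}$ and $B_i$ with the pair $\{i,i+3\}$. All neighbours of such a set lie in the two copies named by its label. The sixteen labels are distinct, and they are the edges of the complete bipartite graph between the even and the odd indices.

**Lemma 8** *Let $k\ge100r$. If a $k$-safe rule of size at most $s$ turns $G$ into $G'$, then $G'$ is not smaller than $G$.*

**Proof.** Every vertex of $Z$ has at least $s$ neighbours, and is therefore retained. Lemma 3(b) is available for all $S\subseteq Z$ and $p\le10r+1$. Call two vertices *linked* if they are joined by a path with no inner vertex in $Z$. By Lemma 3(b) with $p=1$, two retained vertices are linked in $G'$ if and only if they are linked in $G$. In particular, linked vertices of $Z$ belong to sets whose labels intersect.

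*The eight gadgets survive.* Let $H'_i$ be the subgraph of $G'$ induced by $X_i$ and all components of $G'-Z$ that are adjacent to both $A_i$ and $B_i$. Suppose that a component belongs to both $H'_i$ and $H'_j$. The labels of $A_i,B_i,A_j,B_j$ then intersect pairwise. Being edges of a bipartite graph, they have a common end, which must be both $i$ and $j$. So the graphs $H'_i$ are disjoint.

Let $S\subseteq X_i$ and $S^+=S\cup(Z-X_i)$. By Lemma 3(a) and (S3),
$$\mathrm{sw}(G-S^+;A_i-S,B_i-S)=\mathrm{sw}(G'-S^+;A_i-S,B_i-S).$$
A component of $G-Z$ outside $H_i$ has its neighbours in $X_i$ all in $A_i$ or all in $B_i$. By (S4), deleting it does not change the left-hand side. The same applies on the right to the components of $G'-Z$ outside $H'_i$. Hence, $H'_i$ has the same profile as $H$, and is not smaller than $H$.

It follows that $G'$ has at least as many vertices as $G$. If the numbers are equal, then each $H'_i$ has exactly $|V(H)|$ vertices and at least $|E(H)|$ edges. It remains to find $8rs$ further edges. We show that each $z\in X_i$ has $s$ neighbours in $G'-Z$ outside $H'_i$. The corresponding edges lie in none of the eight graphs, and are different for different $z$.

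*The added edges affect connectivity.* Fix $z\in X_i$, and let $(Q_j,t_j)$ now denote the anchors in the copy to which $z$ was joined. Let $F=G-Z$ and $F'=G'-Z$. Let $T_j$ be the set of retained vertices of $Q_j$, and put
$$U_j=\bigcup_{l\ne j}T_l,\qquad \lambda_j=\kappa_F(T_j,U_j).$$
Taking neighbourhoods in $F$, we have $\lambda_j\le|N(Q_j)|\le10r$.

Let $(P,\bar P)$ be a separation of $F$ of order $\lambda_j$ that separates $T_j$ from $U_j$. Uncross it with $(Q_j\cup N(Q_j),\,V(F)-Q_j)$. The second of the resulting separations still separates $T_j$ from $U_j$, so the first has order at most $|N(Q_j)|$. Hence,
$$|N(Q_j-\bar P)|\le|N(Q_j)|.$$
Every vertex of $Q_j\cap\bar P$ lies in $P\cap\bar P$ or is not retained, so $|Q_j\cap\bar P|\le2s$. By the definition of an anchor, $t_j\notin\bar P$. This holds for every such separation, and $z$ is adjacent to $t_j$. We conclude that
$$\kappa_{G-(Z-\{z\})}(T_j,U_j\cup\{z\})>\lambda_j.$$
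By Lemma 3(b), the same inequality holds for $G'$, while $\kappa_{F'}(T_j,U_j)=\lambda_j$.

*The added edges survive.* For each $j$, choose a separation $(P_j,\bar P_j)$ of $F'$ of order $\lambda_j$ that separates $T_j$ from $U_j$, with $D_j=P_j-\bar P_j$ as small as possible. Then $z$ has a neighbour in $D_j$, since otherwise adding $z$ to $\bar P_j$ would contradict the last inequality. Also, every component of $F'[D_j]$ meets $T_j$, since otherwise it could be moved to the other side.

For $l\ne j$, the separation $(P_j\cap\bar P_l,\ \bar P_j\cup P_l)$ separates $T_j$ from $U_j$, and $(P_l\cap\bar P_j,\ \bar P_l\cup P_j)$ separates $T_l$ from $U_l$. By uncrossing, their orders sum to $\lambda_j+\lambda_l$, so the first has order $\lambda_j$. The choice of $D_j$ now gives $D_j\cap P_l=\emptyset$. (This is the familiar argument for isolating cuts [14].) The sets $D_j$ are thus disjoint, and they provide $s$ distinct neighbours of $z$.

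Each of these neighbours lies in a component of $F'$ that contains a vertex of some $T_j$. In $G$, such a vertex is not linked to both $A_i$ and $B_i$, and so neither is it in $G'$. The component is therefore not part of $H'_i$. □

**Proof of the Theorem.** Let $c_0$ be a constant such that $r\le c_0d^4$ in Lemma 5. Set
$$d=\lfloor (k/(100c_0))^{1/4}\rfloor,\qquad s=\lfloor2^{d/20}\rfloor.$$
Take a minimal gadget $H$ with at least $2^{d/2}$ vertices. For large $k$, we have $s\ge10r$ and $s^9\le2^{d/2}-r$, so Lemma 7 applies. The graph $G$ has treewidth at most $12r\le k$. By Lemma 8, no $k$-safe rule of size at most $s=2^{\Omega(k^{1/4})}$ turns it into a smaller graph. □

The graph $G$ can arise during the pre-processing of a probabilistic network. Take the vertices of $G$ as variables without parents, and give the two ends of each edge a common child. Moralising this network and removing the children by the simplicial vertex rule of [2] leaves exactly $G$.

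Adding edges first does not help to remove a vertex either. Suppose that we apply to $G$ any number of $k$-safe rules that only add edges, followed by one arbitrary $k$-safe rule, all of size at most $s$. The vertices of $Z$ have degree at least $s$ before each step, and are retained throughout. The whole sequence thus acts as a single $k$-safe rule with terminal set $Z$. The bound on the number of vertices in Lemma 8 used no retained vertices outside $Z$, so it still applies.

## 7 Conclusions and further research

For treewidth at most three, pre-processing with a few small rules yields an optimal triangulation. We have shown that the same guarantee for treewidth $k$ requires rules of size $2^{\Omega(k^{1/4})}$, however many rules are used and however their safeness is established. In particular, for large $k$, the absence of a safe reduction of polynomial size does not justify raising the lower bound beyond $k$.

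Our result concerns replacements that make the graph smaller. It does not exclude methods that test global conditions, or that temporarily add vertices. It is also asymptotic, and the gadget behind it is obtained by counting. It would be useful to have explicit irreducible graphs for the treewidths met in real-life networks.

We do not know whether the exponent $1/4$ is optimal. It stems from Lemma 5 alone, as the other steps lose only constant factors in the exponent. A family of $2^{2^{\Omega(r)}}$ profiles would therefore raise the bound to $2^{\Omega(k)}$. Finally, our theorem bounds the size of the largest rule, and leaves open how many rules a complete set must have.
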